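\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L^2_T}
\newcommand{\mc}{\mathcal}
\newcommand{\J}{\widehat J}
\newcommand{\veps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\de}{\delta}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf Uniqueness without smallness conditions in Brockett's\\ ensemble optimal control problems with diagonal linear drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
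\maketitle

\begin{abstract}
Uniqueness of optimal controls is studied for the Liouville equation with a linear and a bilinear control. Suppose that the uncontrolled drift is zero, or linear, diagonal and dissipative, and that there is no source term. For the unconstrained problem with $L^2$ control cost, the optimality system is shown to have exactly one solution whenever the potentials are convex in the variables $\operatorname{arsinh}x_i$ and nondecreasing in each $|x_i|$. This holds for every horizon, every positive control weight and every initial probability distribution with enough moments. Among nonnegative $C^2$ potentials of polynomial growth, this class cannot be enlarged. For convex potentials in the class, an $L^1$ cost and box constraints may be added on the bilinear control, and on both controls if there is no running potential.

For the unconstrained $L^2$ problem with zero drift, no running potential and terminal potential $|x-x_T|^2$, uniqueness holds for all horizons, weights and smooth compactly supported initial densities if and only if all coordinates of $x_T$ lie in $[-2\sqrt2,2\sqrt2]$. For general drifts, the known uniqueness theorem for small data is extended to $L^1$ and $H^1$ costs and to the optimal Sobolev regularity.
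\end{abstract}

\section{Introduction}

In Brockett's approach to robust control \cite{Br97,Br07,Br12}, one open-loop control acts on a whole distribution of initial states. The distribution evolves according to the Liouville equation, and the performance of the control is measured by averaging a running potential $\theta$ and a terminal potential $\varphi$ over the ensemble. Bartsch, Borz\`i, Fanelli and Roy \cite{BBFR} analysed this problem for drifts of the form $a_0+u_1+x\circ u_2$, with box constraints and with $L^2$, $L^1$ and $H^1$ costs of the control, whose weights are denoted by $\g$, $\de$ and $\nu$. They proved existence of optimal controls and derived the optimality system, which they later solved numerically in \cite{BBFR2}. Other ensembles of control-affine systems are treated in \cite{Sca}.

The reduced cost functional is in general not convex. Thus it is not clear whether the optimal control is unique, nor whether a solution of the optimality system is a minimizer. Theorem 5.4 of \cite{BBFR} gives uniqueness in the interior of the admissible set when $\de=\nu=0$, the initial density has two derivatives in a weighted $L^2$ space, and the horizon $T$ is small in terms of $\g$ and of the data. Theorem 5.3 and Proposition 5.2 of \cite{BBFR} assert that no smallness is needed in the unconstrained case. (Throughout, we refer to the arXiv version of September 2018.) However, their proofs bound the difference of two adjoint states at time $t$ by an integral over $[0,t]$. The adjoint equation runs backwards and only gives an integral over $[t,T]$, so Gr\"onwall's lemma does not apply. In fact, both statements are false; see Corollary \ref{c:false}.

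The later results known to us also keep a restriction on the size of the data. Feng and Lu \cite{FL} obtain uniqueness for general ensembles with $C^2$ coefficients when the control weight is large enough. El Mezegueldy and Dardour \cite{ED} consider an $L^2$--$L^1$ cost for a scalar control multiplying a bounded operator. They reach every horizon for exponentially stable systems steered to zero, provided that the $L^2$ weight exceeds a threshold. Results of another type give uniqueness for generic data, see e.g.\ \cite{BN}, but they do not decide a given problem.

The purpose of this paper is to remove the smallness condition when $a_0$ is zero, or linear, diagonal and dissipative, and to determine for which potentials this is possible. The answer includes Brockett's quadratic potentials, as well as some non-convex ones, and in several cases it allows for $L^1$ costs and box constraints. For general drifts, where some restriction is unavoidable, we extend Theorem 5.4 of \cite{BBFR} to the complete cost functional and to the optimal regularity of the data.

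Our starting point is geometric. The controls move the ensemble by affine maps of each coordinate, and the affine group of the line is a classical model of the hyperbolic plane; see \cite{ALS} for control problems on this group. That nonpositive curvature excludes conjugate points and leads to uniqueness is also classical, see \cite{Har,Agr}. This explains the result for the pure $L^2$ cost. In the presence of $L^1$ costs or constraints, the control cost is no longer a Riemannian energy. We then rely on an explicit decomposition of the second variation into squares, in the manner of Legendre and Jacobi, which remains valid across the switching times of the control.

The paper is organised as follows. Section \ref{s:form} contains the formulation of the problem and an overview of the results. Section \ref{s:general} deals with general drifts. In Section \ref{s:linear} we study the reduced functional for diagonal linear drifts. In Section \ref{s:unique} we prove the main theorem and discuss the necessity of its hypotheses. Two technical proofs are postponed to the appendix.

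\subsubsection*{Notation}

The symbol $\circ$ stands for the componentwise product in $\R^d$, and inequalities between vectors are meant componentwise. A vector $\zeta=(\zeta_1,\zeta_2)\in\R^d\times\R^d$ has entries $\zeta^i_j$, with $j=1,2$ and $1\le i\le d$, and we put $\zeta^i=(\zeta^i_1,\zeta^i_2)\in\R^2$. For $w,\zeta\in\R^2$ we write $w\wedge\zeta=w_1\zeta_2-w_2\zeta_1$. The space $\LL=L^2(0,T;\R^{2d})$ has norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. A prime on a function of time denotes its derivative. As in \cite{BBFR}, $H^m_k$ is the space of functions $y$ such that $(1+|x|^k)D^\alpha y\in L^2(\R^d)$ for $|\alpha|\le m$, and $L^1_T(Z)=L^1(0,T;Z)$. By a \emph{smooth density} we mean a probability density in $C_c^\infty(\R^d)$.

\section{Problem formulation and overview of the results}\label{s:form}

In this section we state the optimal control problem, introduce the relevant class of potentials, and describe our results.

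\subsection{The ensemble optimal control problem}

Given a control $u=(u_1,u_2)$, the state $\rho$ solves
\begin{equation}\label{eq:L}
\partial_t\rho+\dive\big(a(t,x;u)\rho\big)=g,\qquad \rho_{|t=0}=\rho_0,\qquad a(t,x;u)=a_0(t,x)+u_1(t)+x\circ u_2(t).
\end{equation}
The reduced cost functional is $\J=f+\mc K$, where
\begin{align*}
f(u)&=\int_0^T\!\!\int_{\R^d}\theta(t,x)\rho(t,x)\,dx\,dt+\int_{\R^d}\varphi(x)\rho(T,x)\,dx,\\
\mc K(u)&=\frac\g2\|u\|^2+\sum_{i,j}\de_j\int_0^T|u^i_j|\,dt+\frac\nu2\|u'\|^2 .
\end{align*}
Here $\g>0$ and $\de_1,\de_2,\nu\ge0$. The $L^1$ cost acts componentwise, as in the optimality system of \cite{BBFR}, where $\de_1=\de_2=\de$. An \emph{optimal control} is a global minimizer of $\J$ over
\[
U_{ad}=\{u\in\LL:\ u^a\le u(t)\le u^b\ \text{for a.e. }t\},
\]
with the convention that $\J=+\infty$ outside $H^1(0,T;\R^{2d})$ if $\nu>0$. We speak of the \emph{pure $L^2$ problem} when $\de_1=\de_2=\nu=0$ and $U_{ad}=\LL$.

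\subsection{A class of potentials}

Fix $n\ge2$. By a \emph{potential} we mean a nonnegative function $V\in C^2(\R^d)$ such that
\begin{equation}\label{eq:growth}
|D^kV(x)|\le C(1+|x|)^{n-k},\qquad k=0,1,2 .
\end{equation}
We set $V^\sharp(y)=V(\sinh y_1,\dots,\sinh y_d)$.

\begin{definition}
The class $\mc C$ consists of the potentials $V$ such that $V^\sharp$ is convex and $x_i\partial_iV(x)\ge0$ for all $x\in\R^d$ and all $i$.
\end{definition}

This class enters the analysis through the quadratic form
\[
\mc H_V(x;\zeta)=D^2V(x)[\zeta_1+x\circ\zeta_2]^2+\sum_ix_i\partial_iV(x)\,|\zeta^i|^2,\qquad \zeta\in\R^{2d}.
\]
Write $x_i=\sinh y_i$ and $\zeta^i=\big(p_i(1,x_i)+q_i(x_i,-1)\big)/\cosh y_i$. The chain rule gives
\begin{equation}\label{eq:H}
\mc H_V(x;\zeta)=D^2V^\sharp(y)[p]^2+\sum_ix_i\partial_iV(x)\,q_i^2 .
\end{equation}
Hence $V\in\mc C$ if and only if $\mc H_V\ge0$. In particular, $\mc C$ contains all convex potentials with $x_i\partial_iV\ge0$, such as $|x|^2$. Since $\cosh$ is log-convex, it also contains the non-convex functions $\sum_i\log(1+x_i^2)$ and $(d+|x|^2)^r$, $0<r<1/2$.

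\begin{remark}
Let $d=1$ and $a_0=0$. The flow of $a$ has the form $x\mapsto b(t)+\lambda(t)x$. The point $(-b/\lambda,1/\lambda)$ moves in the hyperbolic upper half-plane with speed $|u|$, and $b+\lambda x$ is the hyperbolic sine of its signed distance from the vertical geodesic above $x$. This is the origin of $V^\sharp$. The proofs below do not use this interpretation.
\end{remark}

\subsection{Overview of the main results}

For general drifts, Theorem \ref{t:small} gives uniqueness under a smallness condition of the same form as in \cite[Theorem 5.4]{BBFR}. It applies to all $\de_1,\de_2,\nu\ge0$ and to the whole of $U_{ad}$, and it requires $\rho_0\in H^1_1$ instead of $H^2_2$. Proposition \ref{p:rough} shows that the total number of derivatives on $\rho_0$ and $\varphi$ cannot be lowered.

Our main result is Theorem \ref{t:main}. It concerns $a_0=-c\circ x$ with $c\ge0$, $g=0$, $\nu=0$, probability measures $\rho_0$ and potentials in $\mc C$. It states that the optimality system has exactly one solution, for all $T$ and $\g$. It covers the pure $L^2$ problem. For convex potentials, it allows an $L^1$ cost and box constraints on $u_2$. If the potentials are diagonal quadratic forms, box constraints on $u_1$ are allowed too. If $\theta=0$ and $\varphi$ is convex, both controls may carry $L^1$ costs and box constraints.

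Theorem \ref{t:nec} is a converse for the pure $L^2$ problem. It shows that $\mc C$ cannot be enlarged, for any $c\ge0$, and that the sign condition on $c$ cannot be dropped. It also gives the threshold $2\sqrt2$ for terminal tracking with $a_0=0$. Finally, Proposition \ref{p:L1} shows that an $L^1$ cost on $u_1$ cannot in general be combined with a running potential.

We do not decide whether uniqueness without smallness holds when $\nu>0$, or when box constraints on $u_1$ are combined with a non-quadratic running potential.

\section{Uniqueness for general drifts}\label{s:general}

In this section, $\theta$ and $\varphi$ are Sobolev functions of arbitrary sign. We make the following assumption.
\begin{itemize}
\item[\bf(A)] We have $\rho_0,\varphi\in H^1_1$ and $g,\theta\in L^1_T(H^1_1)$. The bounds satisfy $u^a\le u^b$, and
\[
A:=\int_0^T\big(|a_0(t,0)|+\|\nabla a_0(t)\|_{C^1_b}\big)\,dt+T\max\{|u^a|,|u^b|\}<\infty .
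\]
\end{itemize}
We use the well-posedness theory of \cite[Theorems 3.2--3.4 and Remark 3.3]{BBFR}, in the following form. Let $u\in U_{ad}$, and let $Z$ be $L^2$ or $H^1_1$. The continuity and transport equations with drift $a(\cdot\,;u)$, datum $y_0\in Z$ and source $F\in L^1_T(Z)$ each have a unique solution $y\in C([0,T];Z)$, and
\begin{equation}\label{eq:wp}
\|y(t)\|_Z\le Ce^{CA}\Big(\|y_0\|_Z+\int_0^t\|F\|_Z\Big),\qquad C=C(d).
\end{equation}
The term $|a_0(t,0)|$, not displayed in \cite{BBFR}, comes from the bound $|a(t,x)|\le|a(t,0)|+\|\nabla a(t)\|_{L^\infty}|x|$, which is needed when the weight is differentiated.

\begin{theorem}\label{t:small}
Assume {\bf(A)}, and let $\g>0$ and $\de_1,\de_2,\nu\ge0$. There is a constant $C=C(d)$ with the following property. If $KT<\g$, where
\[
K=Ce^{CA}\big(\|\rho_0\|_{H^1_1}+\|g\|_{L^1_T(H^1_1)}\big)\big(\|\varphi\|_{H^1_1}+\|\theta\|_{L^1_T(H^1_1)}\big),
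\]
then there is exactly one optimal control $u^*\in U_{ad}$, and
\[
\J(u)\ge\J(u^*)+\frac{\g-KT}2\|u-u^*\|^2\qquad\text{for all }u\in U_{ad}.
\]
\end{theorem}

\begin{proof}
We use an exact formula for the increment of the cost, a device employed for instance in \cite{CPSA}. Let $u,\bar u\in U_{ad}$ have states $\rho,\bar\rho$, and put $v=u-\bar u$. Let $p$ solve
\[
-\partial_tp-a(\cdot\,;\bar u)\cdot\nabla p=\theta,\qquad p(T)=\varphi .
\]
The functions $\rho,\bar\rho,p$ belong to $C([0,T];H^1_1)$ and hence, by their equations, to $W^{1,1}(0,T;L^2)$. The difference $\rho-\bar\rho$ solves the continuity equation with drift $a(\cdot\,;\bar u)$, zero datum and source $-\dive((v_1+x\circ v_2)\rho)$. Testing this equation with $p$, we get
\[
f(u)-f(\bar u)=\int_0^T\!\!\int\rho\,(v_1+x\circ v_2)\cdot\nabla p=\langle h,v\rangle+\int_0^T\!\!\int(\rho-\bar\rho)(v_1+x\circ v_2)\cdot\nabla p,
\]
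where $h=\big(\int\bar\rho\,\nabla p\,dx,\ \int\bar\rho\;x\circ\nabla p\,dx\big)$. By \eqref{eq:wp},
\[
\|(\rho-\bar\rho)(t)\|_{L^2}\le Ce^{CA}\sup_{[0,T]}\|\rho\|_{H^1_1}\int_0^t|v| .
\]
Moreover, $\|(v_1+x\circ v_2)\cdot\nabla p\|_{L^2}\le C|v|\,\|p\|_{H^1_1}$. Applying \eqref{eq:wp} to $\rho$ and $p$, we obtain
\[
|f(u)-f(\bar u)-\langle h,v\rangle|\le K\int_0^T|v(t)|\int_0^t|v(s)|\,ds\,dt\le\frac{KT}2\|v\|^2 .
\]
Thus $f+\frac{KT}2\|\cdot\|^2$ has a continuous affine support function at every point of $U_{ad}$, so it is convex and lower semicontinuous there. The same is then true of $\J-\frac{\g-KT}2\|\cdot\|^2$, and all the assertions follow.
\end{proof}

The theorem uses two derivatives in total, one on the density and one on the potentials. With fewer than two, no smallness condition implies uniqueness.

\begin{prop}\label{p:rough}
Let $d=1$, $a_0=g=\theta=0$, $\de_1=\de_2=0$ and $-u^a=u^b>0$. Let $\sigma_1,\sigma_2\ge0$ satisfy $\sigma_1+\sigma_2<2$. There exist a probability density $\rho_0$ and a function $V$, with $\rho_0,x\rho_0\in H^{\sigma_1}$ and $V,xV\in H^{\sigma_2}$, such that the problem with $\varphi=\veps V$ has at least two optimal controls for all $\veps,T,\g>0$ and $\nu\ge0$.
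\end{prop}

\begin{proof}
For $r>0$, the Bessel kernel $B_r$, with Fourier transform $\widehat B_r(k)=(1+k^2)^{-r/2}$, is an even probability density \cite[Chapter V]{Stein}. Both $B_r$ and $xB_r$ belong to $H^\sigma$ for $\sigma<r-1/2$. Choose $r_j>\sigma_j+1/2$ with $r_1+r_2=3$, and set $\rho_0=B_{r_1}$, $V=B_{r_2}$. If $x\mapsto b+\lambda x$ is the flow at time $T$, then
\[
f(u)=\frac\veps{2\pi}\int_\R\widehat B_{r_1}(\lambda k)\,\widehat B_{r_2}(k)\cos(bk)\,dk .
\]
This is weakly sequentially continuous in $u$, so an optimal control $(u_1,u_2)$ exists. By symmetry, $(-u_1,u_2)$ is optimal too. It remains to exclude $u_1=0$.

Replace $u_1=0$ by a small constant $\eta$. Then $\lambda$ is unchanged, $b$ becomes a fixed positive multiple of $\eta$, and $\mc K$ increases by $\g T\eta^2/2$. Since $\int k^2\widehat B_{r_1}(\lambda k)\widehat B_{r_2}(k)\,dk=\infty$, Fatou's lemma shows that the decrease of $f$, divided by $\eta^2$, tends to $+\infty$ as $\eta\to0$. So $(0,u_2)$ is not optimal.
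\end{proof}

\section{The reduced functional for diagonal linear drifts}\label{s:linear}

In the rest of the paper, {\bf(A)} is replaced by the following standing assumptions.
\begin{itemize}
\item[\bf(B.1)] We have $g=0$, $\nu=0$ and $a_0(x)=-c\circ x$ for some $c\in\R^d$.
\item[\bf(B.2)] The functions $\varphi$ and $\theta(t,\cdot)$ are potentials, $\theta$ is measurable in $t$, and \eqref{eq:growth} holds uniformly in $t$. The datum $\rho_0$ is a probability measure with a finite moment of order $n$.
\item[\bf(B.3)] The bounds satisfy $u^a<0<u^b$, and their entries may be infinite.
\end{itemize}

\subsection{Derivatives and optimality system}

Put $w_1=-u_1$ and $w_2=c-u_2$. The state $\rho(t)$ is the image of $\rho_0$ under the flow $X(t,x)=b(t)+\lambda(t)\circ x$ of the equation $X'=-w_1-w_2\circ X$. Here $z=(b,\lambda)$ takes values in $\mc G=\R^d\times(0,\infty)^d$, starts from the identity map, and solves
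\begin{equation}\label{eq:z}
b'=-w_1-w_2\circ b,\qquad\lambda'=-w_2\circ\lambda .
\end{equation}
We write $\E$ for integration with respect to $\rho_0$. Thus $f(u)=\int_0^T\E\,\theta(t,X)\,dt+\E\,\varphi(X(T))$.

Solving \eqref{eq:z} explicitly, one sees that $u\mapsto z$ is a smooth map from $\LL$ to $C([0,T];\R^{2d})$. Its derivatives are bounded on bounded sets, and it takes weakly convergent sequences to uniformly convergent ones. By {\bf(B.2)} and dominated convergence, $f$ is weakly sequentially continuous and of class $C^2$, with $D^2f$ bounded on bounded sets. As $f\ge0$, optimal controls exist.

Define $P$ by $P'=w_2\circ P-\nabla\theta(t,X)$ and $P(T)=\nabla\varphi(X(T))$. Set
\[
h_1=\E P,\qquad h_2=\E[X\circ P],\qquad s_1=\E\nabla\theta(t,X),\qquad s_2=\E[X\circ\nabla\theta(t,X)].
\]
Then $h=h[u]$ satisfies
\begin{equation}\label{eq:h}
\begin{aligned}
h_1'&=w_2\circ h_1-s_1,& h_1(T)&=\E\nabla\varphi(X(T)),\\
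h_2'&=-w_1\circ h_1-s_2,\qquad& h_2(T)&=\E[X(T)\circ\nabla\varphi(X(T))].
\end{aligned}
\end{equation}
The first and second derivatives $Y$ and $Z$ of $X$ in a direction $v\in\LL$ vanish at $t=0$ and solve
\[
Y'=-w_2\circ Y+v_1+v_2\circ X,\qquad Z'=-w_2\circ Z+2v_2\circ Y .
\]
It follows that $Y=\xi_1+\xi_2\circ X$, where
\begin{equation}\label{eq:xi}
\xi_1'=v_1+w_1\circ\xi_2-w_2\circ\xi_1,\qquad\xi_2'=v_2,\qquad\xi(0)=0 .
\end{equation}
The map $v\mapsto\xi$ is a bijection of $\LL$ onto the $H^1$ functions vanishing at $0$. Integrating $(P\cdot Y)'$ and $(P\cdot Z)'$ in time, we find $\nabla f(u)=h$ and
\begin{equation}\label{eq:Q}
Q(v):=\g\|v\|^2+D^2f(u)[v]^2=\sum_iq^i+\int_0^T\E\,D^2\theta(t,X)[Y]^2\,dt+\E\,D^2\varphi(X(T))[Y(T)]^2,
\end{equation}
where
\[
q^i=\int_0^T\Big(\g|v^i|^2+2v^i_2\;h^i\cdot\xi^i\Big)\,dt .
\]

Let $\mc S(u)$ be the minimizer of $\langle h[u],\cdot\rangle+\mc K$ over $U_{ad}$. We call $u$ \emph{stationary} if $u=\mc S(u)$. Since $\mc K$ is convex, every optimal control is stationary. Stationarity is the optimality system of \cite[Section 5.2]{BBFR}, because $-P$ is the gradient of the adjoint state along the flow. As in \cite{Sta}, pointwise minimization shows that it is equivalent to
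\begin{equation}\label{eq:opt}
u^i_j=\text{projection of }\ -\g^{-1}\sgn(h^i_j)\,(|h^i_j|-\de_j)_+\ \text{ onto }\ [(u^a)^i_j,(u^b)^i_j].
\end{equation}
In particular, stationary controls are Lipschitz continuous.

\begin{remark}\label{r:back}
Equations \eqref{eq:z}, \eqref{eq:h} and \eqref{eq:opt} form a closed system of ODEs for $(z,h)$. Its right-hand side is locally Lipschitz, and $h(T)$ is a function of $z(T)$. Hence a stationary control is determined by $z(T)$. Conversely, we may prescribe a terminal distribution $\pi$ and solve the system backwards, with $\pi$ in place of $\rho_0$ and $z(T)$ equal to the identity map. If the solution exists on $[0,T]$, it gives a stationary control with $\rho(T)=\pi$, for an initial datum which is an affine image of $\pi$.
\end{remark}

\subsection{Criteria for uniqueness and non-uniqueness}

Let $u$ be stationary, and let $\chi^i_j$ be the indicator function of the closed set
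\[
F^i_j=\{t\in[0,T]:\ |h^i_j|=\g|u^i_j|+\de_j\}.
\]
Outside $F^i_j$, the function $u^i_j$ is locally constant. On each of the sets $F^i_j\cap\{\pm h^i_j\ge0\}$, the function $\g u^i_j+h^i_j$ is constant. Therefore
\begin{equation}\label{eq:chain}
(w^i_j)'=\g^{-1}\chi^i_j\,(h^i_j)'\qquad\text{a.e.}
\end{equation}
A direction $v\in\LL$ is called \emph{critical} if, for all $i$ and $j$,
\begin{equation}\label{eq:crit}
v^i_j=0\ \text{ a.e. outside }F^i_j,\qquad h^i_jv^i_j\le0\ \text{ a.e. on }\{u^i_j=0\}.
\end{equation}
The next two propositions reduce the question of uniqueness to the sign of $Q$. They are proved in the appendix.

\begin{prop}\label{p:pos}
Suppose that, at every stationary control, $Q(v)>0$ for every critical direction $v\neq0$. Then there is exactly one stationary control $u^*$, and it is the unique optimal control. Moreover, for every $u^{(0)}\in U_{ad}$ and every sufficiently small $\tau>0$, the iterates $u^{(k+1)}=(1-\tau)u^{(k)}+\tau\mc S(u^{(k)})$ converge to $u^*$ in $\LL$.
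\end{prop}

\begin{prop}\label{p:neg}
Suppose that some stationary control is not optimal. Then there exist $\tau\in[0,T)$ and $(b,\lambda)\in\mc G$ such that the problem on $[\tau,T]$, whose initial datum is the image of $\rho_0$ under $x\mapsto b+\lambda\circ x$, has at least two optimal controls.
\end{prop}

\subsection{A decomposition of the second variation}

The following identity is the key to our results. It concerns one coordinate $i$ at a time, and we omit this index.

\begin{lemma}\label{l:id}
Let $u$ be stationary and let $v$ be critical. Let $\mu$ be a positive, locally Lipschitz function on a subinterval of $[0,T]$, such that $h_1=\mu w_1$. Put
\[
N=\mu w_2\xi_1^2+h_2\xi_2^2,\qquad\eta=\mu w_2\Big(1-\frac{\chi_1\mu}\g\Big)-\mu' .
\]
Then, almost everywhere on that interval,
\begin{equation}\label{eq:id}
\begin{aligned}
\g|v|^2+2v_2\,h\cdot\xi={}&N'+\g\Big(v_1-\frac{\chi_1\mu w_2}\g\xi_1\Big)^2+\g\Big(v_2+\frac{\chi_2h_1}\g\xi_1\Big)^2+\mu\,(w\wedge\xi)^2\\
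&+s_2\Big(\frac{\chi_2\mu}\g\xi_1^2+\xi_2^2\Big)+\eta\,w_2\,\xi_1^2 .
\end{aligned}
\end{equation}
Furthermore, almost everywhere on $\{h_1\neq0\}$,
\begin{equation}\label{eq:eta}
\eta=\mu\Big(1-\frac{\chi_1\mu}\g\Big)\frac{s_1}{h_1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:h} and \eqref{eq:chain}, we have $h_2'=-\mu w_1^2-s_2$ and $\mu w_2'=-\chi_2(h_1^2+\mu s_2)/\g$. Together with \eqref{eq:xi}, this gives
\begin{align*}
N'={}&\Big(\mu'w_2-\frac{\chi_2}\g(h_1^2+\mu s_2)-2\mu w_2^2\Big)\xi_1^2+2\mu w_1w_2\xi_1\xi_2-(\mu w_1^2+s_2)\xi_2^2\\
&+2\mu w_2\xi_1v_1+2h_2\xi_2v_2 .
\end{align*}
Since $\chi_jv_j=v_j$, the three squares in the first line of \eqref{eq:id} add up to
\[
\g|v|^2-2\mu w_2\xi_1v_1+2h_1\xi_1v_2+\Big(\frac{\chi_1\mu^2w_2^2+\chi_2h_1^2}\g+\mu w_2^2\Big)\xi_1^2-2\mu w_1w_2\xi_1\xi_2+\mu w_1^2\xi_2^2 .
\]
The sum of these two expressions is the left-hand side of \eqref{eq:id} minus the terms in its second line. This proves \eqref{eq:id}. Where $h_1\ne0$, we have
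\[
\frac{\mu'}\mu=\frac{h_1'}{h_1}-\frac{w_1'}{w_1}=\Big(w_2-\frac{s_1}{h_1}\Big)\Big(1-\frac{\chi_1\mu}\g\Big),
\]
which is \eqref{eq:eta}.
\end{proof}

In the pure $L^2$ problem, every direction is critical, $\chi_j=1$, $\mu=\g$, $\eta=0$ and $\g w_2=\g c+h_2$. Integrating \eqref{eq:id} and using \eqref{eq:Q}, we find that, at any stationary control,
\begin{equation}\label{eq:Qpure}
Q(v)=\g\sum_i\Big(\mc I^i+c_i\,\xi^i_1(T)^2\Big)+\int_0^T\E\,\mc H_{\theta(t)}(X;\xi)\,dt+\E\,\mc H_\varphi\big(X(T);\xi(T)\big).
\end{equation}
Here, with the index $i$ omitted,
\begin{equation}\label{eq:I}
\mc I=\int_0^T\Big(|\mc D\xi|^2+(w\wedge\xi)^2\Big)dt,\qquad\mc D\xi=(\xi_1'-w_1\xi_2,\ \xi_2'+w_1\xi_1).
\end{equation}
Notice that $\mc I^i=0$ forces $\xi^i=0$, because $\xi^i(0)=0$. No sign condition on $c$ or on the derivatives of the potentials has been used so far.

\section{Uniqueness without smallness conditions}\label{s:unique}

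We first prove the main theorem. Then we discuss the necessity of its hypotheses on the potentials and the drift, and finally the role of the $L^1$ cost of the linear control.

\subsection{The uniqueness theorem}

\begin{theorem}\label{t:main}
Assume {\bf(B.1)}--{\bf(B.3)} with $c\ge0$, and let $\varphi$ and $\theta(t,\cdot)$ belong to $\mc C$ for a.e.\ $t$. Suppose that one of the following conditions holds:
\begin{enumerate}[(i)]
\item $\de_1=\de_2=0$ and there are no constraints;
\item $\theta(t,\cdot)$ and $\varphi$ are convex, $\de_1=0$, and $u_1$ is unconstrained;
\item $\theta=\frac12\sum_i\alpha_i(t)x_i^2$ and $\varphi=\frac12\sum_i\beta_ix_i^2$ with $\alpha_i,\beta_i\ge0$, and $\de_1=0$;
\item $\theta=0$ and $\varphi$ is convex.
\end{enumerate}
In each case, the weights and bounds that are not mentioned are arbitrary.

Then, for all $T>0$ and $\g>0$, the optimality system has exactly one solution. It is the unique optimal control, and the iteration of Proposition \ref{p:pos} converges to it from every admissible starting point.
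\end{theorem}

\begin{proof}
Let $u$ be stationary and let $v\ne0$ be critical. By Proposition \ref{p:pos}, it is enough to show that $Q(v)>0$. In case (i), this follows from \eqref{eq:Qpure} and \eqref{eq:H}.

In the other cases the potentials are convex. By \eqref{eq:Q}, it then suffices to prove that $q^i\ge0$ for each $i$, with equality only if $v^i=0$. We fix $i$ and omit it. By the definition of $\mc C$, we have $s_2\ge0$ and $h_2(T)\ge0$, while $w_1h_1\ge0$ by \eqref{eq:opt}. Hence \eqref{eq:h}, \eqref{eq:opt} and $c\geq0$ show that
\begin{equation}\label{eq:sign}
h_2\ \text{ and }\ w_2\ \text{ are nonnegative and nonincreasing on }[0,T].
\end{equation}

Suppose that Lemma \ref{l:id} applies on the whole of $[0,T]$, with a Lipschitz function $\mu$ and with $\eta\ge0$. Then $N(0)=0\le N(T)$, and all the other terms on the right of \eqref{eq:id} are nonnegative. So $q\ge0$. If $q=0$, the first two squares vanish, whence $|v|\le C|\xi|$. Then \eqref{eq:xi} and Gr\"onwall's lemma give $\xi=0$ and $v=0$. We refer to this as the \emph{regular situation}.

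\medskip
\noindent\emph{Case (ii).} Here $\chi_1=1$ and we may take $\mu=\g$. Thus $\eta=0$, and we are in the regular situation.

\medskip
\noindent\emph{Case (iii).} Take $\mu=\max\{\g,\,-h_1/u^a_1,\,-h_1/u^b_1\}$. This function is Lipschitz, and $h_1=\mu w_1$ by \eqref{eq:opt}. On $F_1=\{\mu=\g\}$ we have $\mu'=0$ a.e., so $\eta=0$. Outside $F_1$ we have $h_1\neq0$, and $\eta=\mu s_1/h_1$ by \eqref{eq:eta}. Now $s_1=\alpha m$, where $m=\E X$, and
\[
(mh_1)'=-w_1h_1-\alpha m^2\le0,\qquad(mh_1)(T)=\beta\,m(T)^2\ge0 .
\]
Therefore $s_1h_1\ge0$ and $\eta\ge0$. We are again in the regular situation.

\medskip
\noindent\emph{Case (iv).} Now $s_1=s_2=0$ and $h_1(t)=h_1(0)\exp\int_0^tw_2$. By \eqref{eq:sign}, $|h_1|$ and $|w_1|$ are nondecreasing. Where $w_1\ne0$ we take $\mu=h_1/w_1$, and then $\eta=0$ by \eqref{eq:eta}. If $w_1(0)\neq0$, this is the regular situation. So let $w_1(0)=0$.

Assume first that $h_1(0)w_2(0)=0$. Then $h_1\equiv0$ or $w_2\equiv0$. In both cases $h_1$ is constant, so $w_1\equiv0$ and $h_2$ is constant. Hence
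\[
q=\g\int_0^T|v|^2+h_2\,\xi_2(T)^2+2\int_0^Tv_2h_1\xi_1 .
\]
We claim that the last integral is nonnegative. We may suppose that $h_1\neq0$, so that $w_2\equiv0$. As $c\ge0$ and $u_2\le0$, this gives $u_2\equiv0$. Moreover $h_2>0$. Otherwise, $x_i\partial_i\varphi$ would vanish $\rho(T)$-a.e. The sign condition forces $\partial_i\varphi=0$ on $\{x_i=0\}$, so $\partial_i\varphi$ would vanish $\rho(T)$-a.e., contradicting $h_1\ne0$. Now \eqref{eq:crit} yields $v_2\le0$ and $h_1\xi_1=\int_0^th_1v_1\le0$, which proves the claim.

Assume next that $h_1(0)\neq0$ and $w_2(0)>0$. The set $\{w_1=0\}$ is an interval $[0,t_0]$. On it, $h_2$ and $w_2$ are constant and $|h_1|$ is strictly increasing. Hence $|h_1|<\de_1$ on $[0,t_0)$, so that $v_1=0$ and $\xi_1=0$ there. The contribution of $[0,t_0]$ to $q$ is therefore
\[
\g\int_0^{t_0}|v|^2+h_2(t_0)\,\xi_2(t_0)^2 .
\]
If $t_0=T$, we are done. If $t_0<T$, then $|h_1|$ crosses the level $\de_1$ at $t_0$ with positive derivative. Thus $\mu=O\big(1/(t-t_0)\big)$ as $t\downarrow t_0$. On the other hand,
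\[
\xi_1(t)^2\le(t-t_0)\int_{t_0}^t|\xi_1'|^2=o(t-t_0).
\]
Consequently $N(t)\to h_2(t_0)\xi_2(t_0)^2$ as $t\downarrow t_0$. We integrate \eqref{eq:id} over $[t,T]$ and let $t\downarrow t_0$. The boundary terms at $t_0$ cancel, and $q$ becomes the sum of $\g\int_0^{t_0}|v|^2$, of $N(T)$, and of the integrals of the three squares over $(t_0,T)$. So $q\ge0$.

If $q=0$, then $v=0$ on $[0,t_0]$ and the three squares vanish on $(t_0,T)$. The third one gives $\mu w_2\xi_1=h_1\xi_2$. The first two then give $v_1=\chi_1h_1\xi_2/\g$ and $v_2=-\chi_2h_1\xi_1/\g$. Again $|v|\le C|\xi|$, and so $v=0$.
\end{proof}

\subsection{Necessity of the hypotheses}

In this subsection we consider only the pure $L^2$ problem. Let $c\in\R^d$ and let $V$ be a potential. We say that $(c,V)$ has \emph{property} (U) if the problem with $\theta=0$ and $\varphi=V$ has a unique optimal control for every $T>0$, every $\g>0$ and every smooth density $\rho_0$.

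\begin{theorem}\label{t:nec}
For the pure $L^2$ problem, the following statements hold.
\begin{enumerate}[(i)]
\item If $(c,V)$ has property {\rm(U)}, then $V^\sharp$ is convex and $c_i\,x_i\,\partial_iV\ge0$ for all $i$.
\item Suppose that $c_i\ne0$ and $\partial_iV\not\equiv0$ for all $i$. Then $(c,V)$ has property {\rm(U)} if and only if $c>0$ and $V\in\mc C$.
\item For $c=0$ and $V=|x-x_T|^2$, property {\rm(U)} holds if and only if $\max_i|(x_T)_i|\le2\sqrt2$.
\item Suppose that, for some $i$, $c_i=0$ and $x_i\partial_iV$ takes a negative value. Then there exist $T,\beta>0$, a bounded function $\alpha\ge0$ and a smooth density $\rho_0$ such that the problem with $\g=1$, $\theta=\alpha(t)V$ and $\varphi=\beta x_i^2$ has at least two optimal controls.
\end{enumerate}
In particular, for every $c\ge0$, Theorem \ref{t:main}(i) becomes false if the nonnegative multiples of any one potential $V\notin\mc C$ are added to $\mc C$.
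\end{theorem}

Before the proof, we express (U) by a pointwise inequality. Consider a stationary control, one coordinate, and a time interval of length $L$ on which $\theta=0$. There $w_1'=w_1w_2$ and $w_2'=-w_1^2$, so $r=|w|$ is constant. Moreover, $(w\cdot\xi)'=w\cdot\mc D\xi$ and $(w\wedge\xi)'=w\wedge\mc D\xi$. If $r>0$, the integrand in \eqref{eq:I} is therefore
\[
(y')^2+(y_\perp')^2+r^2y_\perp^2,\qquad y=w\cdot\xi/r,\quad y_\perp=w\wedge\xi/r .
\]
We minimize its integral over the functions $\xi$ which equal $\zeta\in\R^2$ at one end of the interval and vanish at the other. With $w$ evaluated at the former end, the minimum is
\[
\mc B_L(w,\zeta)=\frac{(w\cdot\zeta)^2}{r^2L}+\frac{(w\wedge\zeta)^2}r\coth(rL).
\]
If $r=0$, it is $\mc B_L(0,\zeta)=|\zeta|^2/L$. Put $\mc B(w,\zeta)=(w\wedge\zeta)^2/|w|$ and $\mc B(0,\zeta)=0$. This function is continuous, and positively homogeneous of degree one in $w$. Since $1<\coth s\le1+1/s$ for $s>0$,
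\begin{equation}\label{eq:B}
\mc B(w,\zeta)<\mc B_L(w,\zeta)\le\mc B(w,\zeta)+|\zeta|^2/L\qquad\text{for }\zeta\ne0 .
\end{equation}

\begin{lemma}\label{l:U}
Given $\g>0$ and a compactly supported probability measure $\pi$, set
\begin{align*}
w^i&=(0,c_i)+\frac1\g\int\partial_iV(x)\,(1,x_i)\,d\pi,\\
\mc E(\zeta)&=\frac1\g\int\mc H_V(x;\zeta)\,d\pi+\sum_i\Big(c_i(\zeta^i_1)^2+\mc B(w^i,\zeta^i)\Big).
\end{align*}
Then $(c,V)$ has property {\rm(U)} if and only if $\mc E(\zeta)\ge0$ for all $\g$, $\pi$ and $\zeta\in\R^{2d}$.
\end{lemma}

\begin{proof}
At a stationary control with $\rho(T)=\pi$, the vectors $w^i$ above are the terminal values $w^i(T)$. Suppose that $\mc E\ge0$ always. If $\xi(T)\ne0$, then \eqref{eq:Qpure} and \eqref{eq:B} give $Q(v)>\g\,\mc E(\xi(T))\ge0$. If $\xi(T)=0$ and $v\ne0$, then $Q(v)=\g\sum_i\mc I^i>0$. So (U) follows from Proposition \ref{p:pos}.

Conversely, let $\mc E(\zeta)<0$. After mollification, we may assume that $\pi$ is a smooth density. For every $T$, Remark \ref{r:back} provides a stationary control with $\rho(T)=\pi$; the backward solution is global, since each $|w^i|$ is constant. For large $T$, \eqref{eq:Qpure} and \eqref{eq:B} give a direction $v$ with $\xi(T)=\zeta$ and $Q(v)<0$. This control is not optimal, and Proposition \ref{p:neg} shows that (U) fails.
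\end{proof}

\begin{proof}[Proof of Theorem \ref{t:nec}]
(i) We apply Lemma \ref{l:U} with $\pi$ the Dirac mass at $x$. First, let each $\zeta^i$ be parallel to $(1,x_i)$. As $\g\to0$,
\[
\g\,\mc B(w^i,\zeta^i)=\mc B(\g w^i,\zeta^i)\longrightarrow\mc B\big(\partial_iV(x)(1,x_i),\zeta^i\big)=0 .
\]
Hence $\mc H_V(x;\zeta)\ge0$ for such $\zeta$, and $V^\sharp$ is convex by \eqref{eq:H}.

Next, take $\zeta^i=(x_i,-1)$ for one index $i$, and $\zeta^l=0$ for $l\ne i$. If $\partial_iV(x)\neq0$, a direct computation gives
\begin{equation}\label{eq:omega}
\mc E(\zeta)=x_i\,\omega+\frac{\omega^2}{|w^i|},\qquad\omega=\g^{-1}(1+x_i^2)\,\partial_iV(x)+c_ix_i .
\end{equation}
Suppose that $c_ix_i\partial_iV(x)<0$. Then $\omega$ changes sign at some $\g_0>0$, and $|w^i|\ge|\partial_iV(x)|/\g$ stays away from zero near $\g_0$. Thus \eqref{eq:omega} is negative for some $\g$ close to $\g_0$, a contradiction.

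\medskip
(ii) Sufficiency is Theorem \ref{t:main}(i). Conversely, assume (U). If $c_i<0$, then (i) gives $y_i\partial_iV^\sharp(y)\le0$. Since $\partial_iV^\sharp$ is nondecreasing in $y_i$, it must vanish identically, which is excluded. So $c>0$, and then $V\in\mc C$ by (i).

\medskip
(iii) We may replace $V$ by $V/2$. Both $V^\sharp$ and $\mc E$ are sums over the coordinates, so we may take $d=1$. After a reflection, $V=\frac12(x-R)^2$ with $R\ge0$. At $x=\sinh y$, the second derivative of $V^\sharp$ is $2x^2-Rx+1$. By (i), property (U) therefore requires $R^2\le8$.

Now let $R^2\le8$, and let $\pi$ have mean $m$ and variance $\sigma$. Then $\g w=h=(m-R,\ m(m-R)+\sigma)$ and
\[
\g\,\mc E(\zeta)=W+h_2|\zeta|^2+\mc B(h,\zeta),\qquad W=(\zeta_1+m\zeta_2)^2+\sigma\zeta_2^2 .
\]
This is nonnegative if $h_2\ge0$. If $h_2<0$, then $0<m<R$, and $h=-D(1,k)$ with $D=R-m>0$ and $k=m-\sigma/D>0$. We have
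\[
|\zeta|^2=\frac{(\zeta_1+k\zeta_2)^2+(\zeta_2-k\zeta_1)^2}{1+k^2},\qquad\mc B(h,\zeta)=\frac{D(\zeta_2-k\zeta_1)^2}{\sqrt{1+k^2}} .
\]
It follows that
\[
h_2|\zeta|^2+\mc B(h,\zeta)\ge-\frac{Dk}{1+k^2}(\zeta_1+k\zeta_2)^2 .
\]
Since $\zeta_1+k\zeta_2=(\zeta_1+m\zeta_2)-\sigma\zeta_2/D$, the Cauchy--Schwarz inequality gives
\[
D(\zeta_1+k\zeta_2)^2\le(D+\sigma/D)\,W=(R-k)\,W .
\]
Hence $\g\,\mc E(\zeta)\ge(2k^2-Rk+1)\,W/(1+k^2)\ge0$, and Lemma \ref{l:U} applies.

\medskip
(iv) The idea is that a long final phase of contraction has the same effect as the damping $c_i=1$. Fix $\bar x$ with $\bar x_i\partial_iV(\bar x)<0$. Let $\zeta^i=(\bar x_i,-1)$ and $\zeta^l=0$ for $l\neq i$, and put $e=\partial_iV(\bar x)(1,\bar x_i)$. Notice that $\mc B((0,1),\zeta^i)=\bar x_i^2$. The argument following \eqref{eq:omega}, with $1$ in place of $c_i$ and $M$ in place of $1/\g$, gives $M>0$ such that
\begin{equation}\label{eq:kick}
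M\,\mc H_V(\bar x;\zeta)+\mc B\big((0,1),\zeta^i\big)+\mc B\big((0,1)+Me,\zeta^i\big)<0 .
\end{equation}

Let $\g=1$ and $T=2L$, with $L$ large. Set $p_1=\bar x_i/\sinh L$ and $p_2=(1-p_1^2)^{1/2}$. Define $\hat x$ by $\hat x_i=0$ and $\hat x_l=\exp(-c_lL)\,\bar x_l$ for $l\ne i$. For small $\veps>0$, choose smooth densities $\pi_\veps$ whose supports shrink to $\hat x$, with $\int x_i\,d\pi_\veps=\veps p_1$ and $\int x_i^2\,d\pi_\veps=\veps p_2$. Take
\[
\varphi=\frac{x_i^2}{2\veps},\qquad\theta=\frac M\veps\,\mathbf 1_{[L-\veps,L]}(t)\,V,
\]
and solve the optimality system backwards from $\rho(T)=\pi_\veps$.

On $[L,T]$, the control does not depend on $\veps$. Indeed, $w^l=(0,c_l)$ for $l\neq i$, while $w^i(T)=(p_1,p_2)$. On this interval $|w^i|=1$ and $w^i_2\ge p_2$, so that $w^+:=w^i(L)$ tends to $(0,1)$ as $L\to\infty$. The characteristics satisfy $X_i''=|w^i|^2X_i=X_i$. The one ending at $\hat x$ thus has $X_i(t)=p_1\sinh(T-t)$, and it passes through $\bar x$ at time $L$. Hence the support of $\rho(L)$ shrinks to $\bar x$ as $\veps\to0$.

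On $[L-\veps,L]$ we rescale time by $\veps$ in \eqref{eq:z} and \eqref{eq:h}. We see that the solution exists and stays bounded for small $\veps$, that $z$ changes by $O(\veps)$, and that $w^i(L-\veps)\to w^++Me$. On $[0,L-\veps]$ we have $\theta=0$ again, so the solution extends to $t=0$ and converges as $\veps\to0$.

Finally, choose $\xi$, independent of $\veps$, with $\xi^l=0$ for $l\ne i$, $\xi(0)=\xi(T)=0$ and $\xi(L)=\zeta$, so that $\xi^i$ minimizes the limiting integral \eqref{eq:I}. By \eqref{eq:Qpure}, the corresponding values of $Q$ tend to
\[
M\,\mc H_V(\bar x;\zeta)+\mc B_L(w^+,\zeta^i)+\mc B_L(w^++Me,\zeta^i).
\]
For large $L$, this is negative by \eqref{eq:B} and \eqref{eq:kick}. For small $\veps$, the stationary control is therefore not optimal. We conclude by Proposition \ref{p:neg} and a shift of time.

The last assertion of the theorem follows from (i) and (iv).
\end{proof}

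The same mechanism gives counterexamples in which the two potentials coincide.

\begin{corollary}\label{c:false}
In each of the following cases, there exist $T,\g>0$ and a smooth density $\rho_0$ for which the pure $L^2$ problem has at least two optimal controls:
\begin{enumerate}[(a)]
\item $a_0=0$ and $\theta=\varphi=V$, where $V$ is any bounded non-constant potential;
\item $d=1$, $\theta=\varphi=x^2$ and $a_0(x)=kx$, with $k>0$ sufficiently large.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $c=0$ in case (a), and $c=-1$, $V=x^2$ in case (b). A bounded convex function on $\R^d$ is constant, so in both cases (U) fails by Theorem \ref{t:nec}(i). The proof of Lemma \ref{l:U} gives a stationary control for $\theta=0$ and $\varphi=V$, with a smooth terminal density, and a direction $v$ with $Q(v)<0$. We keep this terminal density and replace $\theta$ by $\veps V$. By continuous dependence in Remark \ref{r:back}, we still have $Q(v)<0$ for all small $\veps>0$. Proposition \ref{p:neg} then gives non-uniqueness. The change of variables $\tilde t=\veps t$, $\tilde u=u/\veps$ turns the data $(c,\g,\veps V,V)$ into $(c/\veps,\veps\g,V,V)$.
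\end{proof}

Case (a) includes the well $1-\exp(-|x|^2)$ proposed in \cite{BBFR}, and every nonzero nonnegative Schwartz function. It disproves \cite[Theorem 5.3]{BBFR}. Case (b) disproves \cite[Proposition 5.2]{BBFR}. By Theorem \ref{t:main}(iii), the conclusion of that proposition is nevertheless true when $g=0$ and $a_0=-c\circ x$ with $c\ge0$, even under the box constraints {\bf(B.3)}.

\subsection{The $L^1$ cost of the linear control}

Our last result shows that the condition $\de_1=0$ cannot be removed from cases (ii) and (iii) of Theorem \ref{t:main}.

\begin{prop}\label{p:L1}
Let $d=1$, $c=0$, $\g>0$ and $\de_1=\de_2=\de>0$, with any bounds as in {\bf(B.3)}. There exist $T,\beta>0$, a continuous function $\alpha>0$ and a smooth density $\rho_0$ such that the problem with $\theta=\alpha(t)x^2/2$ and $\varphi=\beta x^2/2$ has at least two optimal controls.
\end{prop}

\begin{proof}
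Fix $T>2\pi\g/\de$, and let $\beta=\de+\veps$. We look for a stationary control with $h_1\equiv\beta$, whose terminal state is a smooth density with mean $1$ and variance $\veps$. Let $m$ and $S$ denote the first two moments of $\rho(t)$. We solve
\[
m'=-w_1-w_2m,\qquad S'=-2w_1m-2w_2S,\qquad h_2'=-\beta w_1-\alpha S
\]
backwards from $(m,S,h_2)(T)=(1,\,1+\veps,\,\beta(1+\veps))$, where
\[
w_1=\veps/\g,\qquad w_2=(h_2-\de)/\g,\qquad\alpha=\beta w_2/m .
\]
For $\veps=0$, the solution is the constant $(1,1,\de)$. Hence, for small $\veps>0$, the solution exists on $[0,T]$, and $w$ and $\alpha$ tend to zero uniformly as $\veps\to0$. Moreover $h_2\ge h_2(T)>\de$, so $w_2$ and $\alpha$ are positive. By the choice of $\alpha$, the constant $h_1=\beta$ satisfies \eqref{eq:h}. Thus $u=-w$ is stationary.

The components of $u$ stay away from zero and from the bounds. Therefore $\J$ is twice differentiable at $u$ along bounded directions, with second derivative $Q$. Take $\xi(t)=(\cos(2\pi t/T)-1,\ -\sin(2\pi t/T))$, and define $v$ by \eqref{eq:xi}. As $\veps\to0$, formula \eqref{eq:Q} gives
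\[
Q(v)\longrightarrow\int_0^T\big(\g|\xi'|^2+2\de\,\xi_1\xi_2'\big)\,dt=\frac{4\pi^2\g}T-2\pi\de<0 .
\]
So $u$ is not optimal for small $\veps$, and Proposition \ref{p:neg} applies.
\end{proof}

\begin{remark}
The same test function shows that Theorem \ref{t:main} does not come from convexity of $\J$. Consider the pure $L^2$ problem with $d=1$, $c=0$, $\theta=0$ and $\varphi=x^2/2$, and let $m_0$ be the mean of $\rho_0$. At $u=0$, formula \eqref{eq:Q} gives $Q(v)=4\pi^2\g/T-2\pi m_0$. Thus $\J$ is not convex when $Tm_0>2\pi\g$.
\end{remark}

\appendix

\section{Appendix -- Proof of the two criteria}

In the first proof, Step 1 is the usual contradiction argument for second-order sufficient conditions, see \cite{BS,CHW}. The iteration in Step 2 is a generalized conditional gradient method with fixed step, cf.\ \cite{BLM}.

\begin{proof}[Proof of Proposition \ref{p:pos}]
\emph{Step 1: local analysis.} For $u\in U_{ad}$, set
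\[
\ell_u(v)=\langle\g u+h[u],v\rangle+\sum_{i,j}\de_j\int_0^T\big(|u^i_j+v^i_j|-|u^i_j|\big)\,dt .
\]
Let $u$ be stationary. Then $\ell_u(v)\ge\ell^0(v)$ whenever $u+v\in U_{ad}$, where
\[
\ell^0(v)=\sum_{i,j}\bigg(\int_{\{u^i_j=0\}}\big(h^i_jv^i_j+\de_j|v^i_j|\big)\,dt+\int_{\{u^i_j\ne0\}}\big(|h^i_j|-\g|u^i_j|-\de_j\big)|v^i_j|\,dt\bigg).
\]
Indeed, where $u^i_j\neq0$, the integrand of $\ell_u$ is at least $(|h^i_j|-\g|u^i_j|-\de_j)\sgn(h^i_j)\,v^i_j$. If the first factor is not zero, then a bound is active and $\sgn(h^i_j)v^i_j=|v^i_j|$. By \eqref{eq:opt}, both integrands in $\ell^0$ are nonnegative. The functional $\ell^0$ is convex, continuous and positively homogeneous, and $\ell^0(v)=0$ implies that $v$ is critical.

We claim that there are $\kappa,r>0$ such that
\begin{equation}\label{eq:coer}
\ell_u(v)+Q(v)\ge\kappa\|v\|^2\qquad\text{if }u+v\in U_{ad}\text{ and }\|v\|\le r .
\end{equation}
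Otherwise, there are nonzero admissible variations $v_k\to0$ with $\ell^0(v_k)+Q(v_k)\le\|v_k\|^2/k$. Along a subsequence, $\hat v_k=v_k/\|v_k\|$ converges weakly to some $\hat v$. Since $\ell^0(\hat v_k)\le C\|v_k\|$, the direction $\hat v$ is critical. The map $v\mapsto\xi$ is compact from $\LL$ into the continuous functions. Hence \eqref{eq:Q} gives
\[
Q(\hat v_k)\longrightarrow Q(\hat v)+\g(1-\|\hat v\|^2).
\]
This limit is positive, whether or not $\hat v=0$. This contradicts $Q(\hat v_k)\le1/k$ and proves \eqref{eq:coer}.

By Taylor's formula, $\J(u+v)-\J(u)=\ell_u(v)+\frac12Q(v)+o(\|v\|^2)$. As $\ell_u(v)\ge0$, after reducing $r$ we obtain
\begin{equation}\label{eq:qg}
\J(u+v)\ge\J(u)+\frac\kappa4\|v\|^2\qquad\text{if }u+v\in U_{ad}\text{ and }\|v\|\le r .
\end{equation}
If $u+v$ is stationary too, then
\[
0\le\ell_{u+v}(-v)=-\ell_u(v)-Q(v)+o(\|v\|^2).
\]
In view of \eqref{eq:coer}, we may reduce $r$ again so that $u$ is the only stationary control within distance $r$ of $u$.

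\medskip
\emph{Step 2: a descent map.} The map $\mc S$ is continuous. It sends bounded sets to relatively compact ones, because $h[u]$ is then bounded in $H^1$ by \eqref{eq:h}. Fix $M$, and consider the closed bounded set $\Sigma=\{u\in U_{ad}:\J(u)\le M\}$. Let $\Lambda>0$ bound $D^2f$ on a ball containing $\Sigma\cup\mc S(\Sigma)$. For $0<\tau\le\min\{1,\g/(2\Lambda)\}$, put $\mc T(u)=(1-\tau)u+\tau\mc S(u)$. By the strong convexity of $\mc K$ and the definition of $\mc S$,
\[
\langle h[u],\mc S(u)-u\rangle+\mc K(\mc S(u))-\mc K(u)\le-\frac\g2\|\mc S(u)-u\|^2 .
\]
Therefore, for $u\in\Sigma$,
\[
\J(\mc T(u))\le\J(u)-\frac{\tau(\g-\Lambda\tau)}2\|\mc S(u)-u\|^2\le\J(u)-\frac{\tau\g}4\|\mc S(u)-u\|^2 .
\]
So $\mc T$ maps $\Sigma$ into itself, and $\mc S(u^{(k)})-u^{(k)}\to0$ along each orbit. It follows that orbits are relatively compact and that their cluster points are stationary.

\medskip
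\emph{Step 3: conclusion.} Let $\bar u\in\Sigma$ be stationary, with $r$ as in Step 1. The set
\[
O=\{u\in\Sigma:\ \|u-\bar u\|<r,\ \J(u)<\J(\bar u)+\veps\}
\]
is an open neighbourhood of $\bar u$ in $\Sigma$. By \eqref{eq:qg}, its diameter tends to zero with $\veps$. The map $\mc T$ is continuous, fixes $\bar u$ and does not increase $\J$. Hence $\mc T(O)\subset O$ for small $\veps$. An orbit that enters $O$ then converges to $\bar u$, its only possible cluster point.

Consequently, every orbit converges to a stationary control, and the limit is a locally constant function of the starting point in $\Sigma$. For large $M$, the segment joining two given stationary controls lies in $\Sigma$. The limit is constant on this segment, so the two controls coincide. Since an optimal control exists and is stationary, the proof is complete.
\end{proof}

The link between non-optimal extremals and multiple minimizers is classical for smooth problems in the calculus of variations, see e.g.\ \cite{CS}. The following argument does not need differentiability of the feedback law \eqref{eq:opt}. It uses Brouwer's theorem on invariance of domain: a continuous injective map from an open subset of $\R^k$ into $\R^k$ has open image.

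\begin{proof}[Proof of Proposition \ref{p:neg}]
For $\tau\in[0,T)$ and $z_0\in\mc G$, consider the problem on $[\tau,T]$ in which \eqref{eq:z} starts from $z(\tau)=z_0$. These are the problems in the statement. Suppose that each of them has a unique optimal control, and let $\Pi(\tau,z_0)$ be the corresponding value of $z(T)$. For $\tau\ge T$, set $\Pi(\tau,z_0)=z_0$.

The map $\Pi$ is continuous on $[0,\infty)\times\mc G$. To see this, let $(\tau_k,z_k)\to(\tau,z_0)$, and extend the optimal controls by zero to $[0,T]$. Comparison with the zero control shows that they are bounded in $\LL$. Along a weakly convergent subsequence, the trajectories converge uniformly. The limit control is optimal, by lower semicontinuity and because the cost of each fixed competitor is continuous in $(\tau,z_0)$. By uniqueness, $\Pi(\tau_k,z_k)\to\Pi(\tau,z_0)$.

By Remark \ref{r:back}, the map $(\tau,z_0)\mapsto(\tau,\Pi(\tau,z_0))$ is injective. Hence the image $\Omega$ of $(0,\infty)\times\mc G$ under this map is open.

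Let $u$ be a stationary control of the original problem, with trajectory $z$. Set $z(\tau)=z(T)$ for $\tau>T$, and
\[
I=\{\tau>0:\ \Pi(\tau,z(\tau))=z(T)\}.
\]
This set is closed in $(0,\infty)$ and contains $[T,\infty)$. By backward uniqueness, $\Pi(\tau,z_0)=z(T)$ is possible only for $z_0=z(\tau)$. Thus $I=\{\tau>0:(\tau,z(T))\in\Omega\}$, which is open. So $I=(0,\infty)$. Letting $\tau\to0$, we get $\Pi(0,z(0))=z(T)$. By Remark \ref{r:back} again, $u$ is the optimal control. Hence every stationary control is optimal, contrary to the hypothesis.
\end{proof}

\end{document}
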